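\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\hb}{\hat\beta}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Support Recovery in Sparse Estimation with Difference-of-Convex (DC) Regularizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sparse linear regression with a difference-of-convex (DC) penalty. Cao, Huo and Pang showed that the directional-stationary (d-stationary) solutions obeying a sign condition are close to the true parameter and, for strong signals, recover its support. We give a short, self-contained proof. One summation bounds the distance from a solution to the oracle estimator by the slopes of the penalty on the true support. That bound is in turn a fraction of the same distance, which must therefore be zero. The proof needs no subgradients, no convexity of the penalized objective, and no verification that the oracle estimator is stationary. It also covers the capped-$\ell_1$ penalty without smoothing. The same summation gives the estimation bounds for linear and generalized linear models, with smaller constants.
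\end{abstract}

\noindent\textit{MSC subject classifications:} Primary 62J05, 62F12; secondary 62J12.

\noindent\textit{Keywords:} sparse regression, nonconvex penalty, d-stationarity, oracle estimator.

\section{Introduction}

Nonconvex penalties are used in sparse regression because they can select variables without shrinking large coefficients. The resulting objective may have many stationary points, and one has to decide which of them are good estimators. Cao, Huo and Pang \cite{CHP} identified a class of stationary points that recover the true support. Their proof passes through five auxiliary results. In this paper we derive their theorem from one elementary inequality and one union bound.

\subsection{Sparsity induced penalties}

Consider the linear model
\begin{equation}\label{eq:model}
y=X\beta^*+\epsilon,
\end{equation}
where $X\in\R^{n\times p}$ is fixed and the unknown vector $\beta^*$ has a support $S$ of size $s\ge1$. The LASSO \cite{Tib} adds $\lambda\|\beta\|_1$ to the least squares loss, and its error is controlled by a restricted eigenvalue of $X$ \cite{BRT}. It is biased because the slope of its penalty never decreases. SCAD \cite{FL}, MCP \cite{MCP} and capped-$\ell_1$ \cite{TZ} become flat away from the origin. With them one can hope to obtain exactly the oracle estimator $\beta^O$, the least squares fit on $S$.

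\subsection{DC penalties and earlier proofs}

Ahn, Pang and Xin \cite{APX} treated these penalties together as DC functions and studied their d-stationary solutions. The statistical theory in \cite{CHP} has three main results: an estimation bound (Theorem 4.1 there), support recovery (Theorem 4.3), and an estimation bound for generalized linear models (Theorem 5.1). We prove all three. Our main concern is support recovery, which has by far the longest proof. Related deterministic results appear in \cite{Ahn}.

The only earlier proof of that theorem known to us is the one in \cite{CHP}, which follows Wang, Liu and Zhang \cite{WLZ}. It is a uniqueness argument. It shows that $\beta^O$ is stationary, that its difference from the given solution $\hb$ lies in a cone, and that the objective is strongly convex along this cone. For other classes of solutions, Zhang and Zhang \cite{ZZ} and Feng and Zhang \cite{FZ} also compare two stationary points, and Loh and Wainwright \cite{LW} construct a primal-dual witness.

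We use only the normal equations of $\beta^O$ and the stationarity of $\hb$ in the coordinates of $S$. Let $L$ be the loss, $\gamma$ the restricted eigenvalue, and $\eta$ the concavity parameter of the penalty. The argument is the chain
\begin{equation}\label{eq:chain}
\gamma\|\hb-\beta^O\|_2\;\le\;\|\nabla_S L(\hb)\|_2\;\le\;\eta\|\hb-\beta^O\|_2,
\end{equation}
which forces $\hb=\beta^O$ when $\eta<\gamma$. The first inequality comes from the sign condition off $S$. The second holds because the penalty is flat at $\beta^O_j$ for $j\in S$. Table \ref{tab} lists the steps that disappear.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|}
\hline
Step in \cite{CHP} & In this paper\\
\hline
Subgradient form of d-stationarity (Lemma 4.1) & the one-line bound \eqref{eq:stat}\\
Restricted convexity of the objective (Lemma 4.2) & not needed\\
Stationarity of $\beta^O$, with a dual certificate (Lemma 4.3) & not needed\\
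Cone membership (Lemma 4.4), then uniqueness & one sum, \eqref{eq:sum}\\
Oracle error (Theorem 4.2) and two more union bounds & one union bound\\
\hline
\end{tabular}
\caption{The two proofs of support recovery.}\label{tab}
\end{table}

The ingredients have precedents. The summation is the usual cone argument \cite{BRT}, in the sign-restricted form of Ye and Zhang \cite{YZ}, and \cite{CHP} already uses it for the estimation bound. The work closest to \eqref{eq:chain} concerns multi-stage algorithms. T.~Zhang \cite{TZ} bounds the distance from an iterate to $\beta^O$ in terms of the penalty weights on $S$, and our union bound is a variant of his. Huang and Zhang \cite{HZ} bound such weights by the concavity times the previous error. Measuring concavity only relative to the oracle vector is an idea found in \cite{FZ}. Our contribution is to observe that, for the solutions considered in \cite{CHP}, these estimates close in a single step and replace the whole uniqueness argument.

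\subsection{Notations}

We write $X_j$ for column $j$ of $X$, and $\Sigma=X^TX/n$. A subscript $S$ restricts a vector or a gradient to the coordinates in $S$, and $X$ to the columns in $S$. The coordinate vectors are $e_j$, and $t_+=\max\{t,0\}$. For $K>0$, let
\[
\mathcal C_K=\{\nu\in\R^p:\|\nu_{S^c}\|_1\le K\|\nu_S\|_1\}.
\]
Results of \cite{CHP} are numbered as in the December 2018 preprint.

\subsection{Organization}

Section \ref{sec:dc} records the consequence of d-stationarity that we need. Section \ref{sec:form} states our assumptions and derives them from those of \cite{CHP}. Section \ref{sec:main} treats the linear model, Section \ref{sec:glm} treats other losses, and Section \ref{sec:conc} concludes. The Appendix contains the proofs.

\section{DC functions and directional stationarity}\label{sec:dc}

\subsection{Directional derivative}

Fix $\lambda>0$ and a convex function $h_\lambda:\R\to\R$. The penalty is the DC function
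\[
\rho(t)=\lambda|t|-h_\lambda(t).
\]
The directional derivative $Q'(x;v)=\lim_{\tau\downarrow0}\{Q(x+\tau v)-Q(x)\}/\tau$ exists for finite convex functions $Q$, and hence for their differences. We call
\[
m(t)=\max\{\rho'(t;1),\,\rho'(t;-1)\}
\]
the \emph{slope} of the penalty. It equals $|\rho'(t)|$ wherever $\rho$ is differentiable.

\subsection{Directional stationary points}

Let $L$ be a differentiable convex loss on $\R^p$, and put
\begin{equation}\label{eq:obj}
F(\beta)=L(\beta)+\sum_{j=1}^p\rho(\beta_j).
\end{equation}

\begin{definition}
A vector $\hb$ is a \emph{d-stationary solution} if $F'(\hb;v)\ge0$ for every $v\in\R^p$.
\end{definition}

Taking $v=\pm e_j$ gives $\pm\nabla_jL(\hb)+\rho'(\hb_j;\pm1)\ge0$. Therefore
\begin{equation}\label{eq:stat}
|\nabla_jL(\hb)|\le m(\hb_j).
\end{equation}

\section{Formulation and assumptions}\label{sec:form}

\subsection{Formulation}

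For the model \eqref{eq:model} we take $L(\beta)=\|y-X\beta\|_2^2/(2n)$ in \eqref{eq:obj}, so that
\[
\nabla L(\beta)=\Sigma(\beta-\beta^*)-X^T\epsilon/n.
\]
Probability statements refer to the \emph{sub-Gaussian setting}: $\|X_j\|_2^2\le n$ for all $j$, and the $\epsilon_i$ are independent with $\mathbb Ee^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$. The column normalization is implicit in the tail bounds of \cite{CHP}. Chernoff's bound gives
\begin{equation}\label{eq:tail}
\mathbb P(|w^T\epsilon|>t)\le2e^{-nt^2/(2\sigma^2)}
\qquad\text{for fixed } w \text{ with }\|w\|_2\le n^{-1/2}\text{ and }t>0.
\end{equation}

\subsection{Assumptions on the penalty}

\begin{assumption}\label{a:lip}
For all $t$, $m(t)\le\lambda$.
\end{assumption}

\begin{assumption}\label{a:flat}
There are $\eta,\zeta>0$ with $\lambda\le\eta\zeta$ such that $m(t)\le\eta(\zeta-|t|)_+$ for all $t$.
\end{assumption}

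Together these say that the slope lies below a profile of the SCAD type. The second is used only for support recovery.

Both follow from the corresponding hypotheses of \cite{CHP}. There $h_\lambda$ is convex and even, with $|h_\lambda'|\le\lambda$. On $(0,\infty)$ the one-sided derivatives of $h_\lambda$, and hence those of $\rho$, lie in $[0,\lambda]$. So $\rho$ is $\lambda$-Lipschitz, which gives Assumption \ref{a:lip}. For support recovery, \cite{CHP} also assumes that $h_\lambda'$ is $\eta^-$-Lipschitz, that $h_\lambda'(0)=0$, and that $h_\lambda'=\lambda$ on $[\zeta,\infty)$. Then
\[
m(t)=\lambda-h_\lambda'(|t|)=h_\lambda'(\max\{\zeta,|t|\})-h_\lambda'(|t|)\le\eta^-(\zeta-|t|)_+.
\]
At $t=0$ this reads $\lambda\le\eta^-\zeta$. Thus Assumption \ref{a:flat} holds with $\eta=\eta^-$.

\begin{remark}
The capped-$\ell_1$ penalty $\lambda\min\{|t|,\theta\}$ has slope $\lambda$ for $|t|<\theta$ and $0$ otherwise. It satisfies both assumptions for any $\eta>0$, with $\zeta=\theta+\lambda/\eta$. Its concave kink rules out the restricted convexity used in \cite{CHP}.
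\end{remark}

\subsection{Assumption on the d-stationary solution}

Fix $c\in(0,1)$.

\begin{assumption}\label{a:sign}
For every $j\notin S$,
\[
\hb_j\,\big(\Sigma(\hb-\beta^*)\big)_j\le-c\lambda|\hb_j|.
\]
\end{assumption}

This is Assumption 3.7 of \cite{CHP} multiplied by $|\hb_j|$. As in Remark 3.2 there, it constrains only the coordinates with $\hb_j\ne0$.

\subsection{Assumption on the design matrix}

\begin{definition}
A differentiable convex loss $L$ satisfies the restricted strong convexity condition $\mathrm{RSC}(K,\gamma)$, where $K,\gamma>0$, if
\[
(\nabla L(\beta)-\nabla L(b))^T(\beta-b)\ge\gamma\|\beta-b\|_2^2
\qquad\text{whenever }\beta-b\in\mathcal C_K.
\]
\end{definition}

\begin{assumption}\label{a:re}
The least squares loss satisfies $\mathrm{RSC}(K,\gamma)$ with $K=5/(2c)$. That is, $\nu^T\Sigma\nu\ge\gamma\|\nu\|_2^2$ for $\nu\in\mathcal C_{5/(2c)}$.
\end{assumption}

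This is Assumption 3.8 of \cite{CHP}, with the unit weights used in the proofs there.

\section{Consistency results for d-stationary solutions}\label{sec:main}

We state one inequality and then apply it at two reference points: $\beta^*$ for estimation and $\beta^O$ for support recovery.

\subsection{A basic inequality}

\begin{lemma}\label{lem}
Let $L$ satisfy $\mathrm{RSC}(K,\gamma)$. For any $\hb,b\in\R^p$, put $\nu=\hb-b$ and $u=\nabla L(\hb)-\nabla L(b)$. Suppose that, for some $a>0$,
\[
\|u_S\|_\infty\le Ka\qquad\text{and}\qquad u_j\nu_j\le-a|\nu_j|\quad\text{for all }j\notin S.
\]
Then $\gamma\|\nu\|_2^2\le u^T\nu\le\|u_S\|_2\|\nu\|_2$.
\end{lemma}

See Appendix \ref{pf:lem} for the proof.

\subsection{Non-asymptotic bounds for estimation and prediction}

\begin{theorem}\label{thm:est}
Let Assumptions \ref{a:lip} and \ref{a:re} hold, and let $\lambda\ge2\|X^T\epsilon\|_\infty/n$. Every d-stationary solution satisfying Assumption \ref{a:sign} obeys
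\[
\|\hb-\beta^*\|_2\le\frac{3\lambda\sqrt s}{2\gamma},
\qquad
\frac1n\|X(\hb-\beta^*)\|_2^2\le\frac{9\lambda^2s}{4\gamma}.
\]
\end{theorem}

See Appendix \ref{pf:est} for the proof. The first bound is Theorem 4.1 of \cite{CHP}, with $3/2$ in place of $5/2$. In the sub-Gaussian setting, \eqref{eq:tail} shows that $\lambda=2\sigma\sqrt{\tau\log p/n}$ is admissible with probability at least $1-2p^{1-\tau/2}$. This gives the rate $\sqrt{s\log p/n}$.

\begin{remark}
Corollary 4.1 of \cite{CHP} prints $\sqrt s$ in the prediction bound, but the factor $s$ is necessary. If $\Sigma=I$, $\epsilon=0$ and $|\beta_j^*|>\lambda$ on $S$, the LASSO has prediction error exactly $\lambda^2s$.
\end{remark}

\subsection{Support recovery}

The oracle estimator $\beta^O$ minimizes $L$ over the vectors supported on $S$. These vectors lie in every cone $\mathcal C_K$, so $X_S$ has full column rank under Assumption \ref{a:re}. Hence $\beta^O$ is unique, its error $\Delta=\beta^O-\beta^*$ is linear in $\epsilon$, and
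\begin{equation}\label{eq:normal}
\nabla_SL(\beta^O)=0,\qquad X\Delta=\Pi\epsilon,
\end{equation}
where $\Pi$ is the orthogonal projection onto the column space of $X_S$. Let $\mathcal E$ be the event that
\[
|\Delta_j|\le|\beta_j^*|-\zeta\quad\text{for all }j\in S,
\qquad
|(\Sigma\Delta)_j|\le c\lambda/2\quad\text{for all }j\notin S.
\]

\begin{theorem}\label{thm:supp}
Let Assumptions \ref{a:lip}, \ref{a:flat} and \ref{a:re} hold with $\eta<\gamma$.
\begin{enumerate}
\item[(i)] On $\mathcal E$, every d-stationary solution satisfying Assumption \ref{a:sign} equals $\beta^O$ and has the same signs as $\beta^*$. In particular,
\[
\supp(\hb)=\supp(\beta^O)=\supp(\beta^*).
\]
\item[(ii)] In the sub-Gaussian setting, if $\min_{j\in S}|\beta_j^*|>2\zeta$, then
\[
\mathbb P(\mathcal E)\ge1-2p\exp\Big(-\frac{nc^2\lambda^2}{8\sigma^2}\Big).
\]
This is at least $1-2p^{1-\tau/2}$ when $\lambda\ge(2\sigma/c)\sqrt{\tau\log p/n}$.
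\end{enumerate}
\end{theorem}

See Appendix \ref{pf:supp} for the proof. Theorem 4.3 of \cite{CHP} leaves the condition $\eta<\gamma$ and the size of $\lambda$ unstated. The next two remarks show that nothing is lost in making them explicit.

\begin{remark}
The proof in \cite{CHP} uses $\eta^-<\gamma$ through Lemma 4.2 there, and the statement is false if this condition is simply omitted. Take $\Sigma=I$, the MCP with $\zeta=\lambda/8$, and $\beta_j^*=\lambda/2>2\zeta$ on $S$. Whenever $\|X^T\epsilon\|_\infty/n\le\lambda/2$, we have $\|\nabla L(0)\|_\infty\le\lambda$. Then $\hb=0$ is d-stationary and satisfies Assumption \ref{a:sign}, but its support is empty.
\end{remark}

\begin{remark}
The phrase ``with high probability'' in \cite{CHP} refers to the bounds used in the proofs of its Lemmas 4.3 and 4.4. These are $|\beta_j^*|-\|\Delta\|_\infty\ge\zeta$ on $S$, together with
\[
\|X_{S^c}^T(I-\Pi)\epsilon\|_\infty/n\le c\lambda/10,
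\qquad
\|X_{S^c}^T\epsilon\|_\infty/n\le c\lambda/10.
\]
The last one is the union bound invoked at the end of the proof of Lemma 4.4. By \eqref{eq:normal} and subtraction, they give $\|(\Sigma\Delta)_{S^c}\|_\infty\le c\lambda/5$. So $\mathcal E$ contains the event on which the original proof works.
\end{remark}

\begin{remark}
The class of solutions is not empty, although our proof does not use this. Take a penalty as in Theorem 4.3 of \cite{CHP}, and suppose that $\mathcal E$ holds and $\|X^T\epsilon\|_\infty/n\le\lambda/2$. Then $|\nabla_jL(\beta^O)|\le\lambda$ off $S$, so
\[
F'(\beta^O;v)=\sum_{j\notin S}\big(\nabla_jL(\beta^O)v_j+\lambda|v_j|\big)\ge0.
\]
Assumption \ref{a:sign} holds trivially at $\beta^O$.
\end{remark}

\section{DC penalty with generalized loss functions}\label{sec:glm}

Now let $L$ in \eqref{eq:obj} be any differentiable convex loss. The main example is the negative log-likelihood $L(\beta)=n^{-1}\sum_i\{\psi(x_i^T\beta)-y_ix_i^T\beta\}$ of a generalized linear model with cumulant function $\psi$ and covariates $x_i$.

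\begin{theorem}\label{thm:glm}
Let $h_\lambda$ be differentiable and let Assumption \ref{a:lip} hold. Suppose that $L$ satisfies $\mathrm{RSC}((4+c)/c,\gamma)$ and that $\|\nabla L(\beta^*)\|_\infty\le\lambda\min\{1/8,c/2\}$. Every d-stationary solution with $|h_\lambda'(\hb_j)|\le(1-c)\lambda$ for all $j\notin S$ obeys
\[
\|\hb-\beta^*\|_2\le\frac{9\lambda\sqrt s}{8\gamma}.
\]
\end{theorem}

See Appendix \ref{pf:glm} for the proof. Theorem 5.1 of \cite{CHP} has the larger bound $17\lambda\sqrt s/\{8(\gamma-\eta^-)\}$ and also requires $\eta^-<\gamma$. Its convexity hypothesis is stated with function values, and adding it to its copy with the two points exchanged gives ours. Its gradient threshold is printed as $c/2$, but is used as $c\lambda/2$ in the proof.

\section{Conclusions}\label{sec:conc}

The three consistency theorems of \cite{CHP} follow from Lemma \ref{lem}. Centered at $\beta^*$, the lemma gives error bounds. Centered at $\beta^O$, where the normal equations remove the noise on $S$, it gives exact recovery. As in \cite{CHP}, the sign condition is a hypothesis that involves the unknown parameter. Whether a given algorithm produces a solution satisfying it is a separate question, which we do not address.

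\appendix

\section{Proofs in Section \ref{sec:main}}

\subsection{Proof of Lemma \ref{lem}}\label{pf:lem}

\begin{proof}
Convexity of $L$ and the two hypotheses give
\begin{equation}\label{eq:sum}
0\le u^T\nu\le u_S^T\nu_S-a\|\nu_{S^c}\|_1\le a\big(K\|\nu_S\|_1-\|\nu_{S^c}\|_1\big).
\end{equation}
So $\nu\in\mathcal C_K$, and $\gamma\|\nu\|_2^2\le u^T\nu\le u_S^T\nu_S\le\|u_S\|_2\|\nu\|_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}\label{pf:est}

\begin{proof}
Take $b=\beta^*$, so that $\nu=\hb-\beta^*$ and $u=\Sigma\nu=\nabla L(\hb)+X^T\epsilon/n$. By \eqref{eq:stat} and Assumption \ref{a:lip}, $\|u_S\|_\infty\le3\lambda/2$. By Assumption \ref{a:sign}, Lemma \ref{lem} applies with $a=c\lambda$ and $Ka=5\lambda/2$. It gives
\[
\gamma\|\nu\|_2^2\le\nu^T\Sigma\nu\le\tfrac32\lambda\sqrt s\,\|\nu\|_2,
\]
which implies both bounds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:supp}}\label{pf:supp}

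\begin{proof}
(i) Take $b=\beta^O$, so that $\nu=\hb-\beta^O$ and $u=\Sigma(\hb-\beta^*)-\Sigma\Delta$.

Let $j\in S$. On $\mathcal E$, the coordinate $\beta_j^O$ has the sign of $\beta_j^*$ and $|\beta_j^O|\ge\zeta$. Hence $(\zeta-|\hb_j|)_+\le|\nu_j|$. By \eqref{eq:normal}, \eqref{eq:stat} and Assumptions \ref{a:lip} and \ref{a:flat},
\[
|u_j|=|\nabla_jL(\hb)|\le m(\hb_j)\le\min\{\lambda,\ \eta|\nu_j|\}.
\]
Let $j\notin S$. Then $\nu_j=\hb_j$, so Assumption \ref{a:sign} and $\mathcal E$ give
\[
u_j\nu_j\le-c\lambda|\nu_j|+|(\Sigma\Delta)_j|\,|\nu_j|\le-\tfrac12c\lambda|\nu_j|.
\]
Lemma \ref{lem}, with $a=c\lambda/2$ and $Ka=5\lambda/4$, now yields
\[
\gamma\|\nu\|_2^2\le\|u_S\|_2\|\nu\|_2\le\eta\|\nu\|_2^2.
\]
Since $\eta<\gamma$, we have $\nu=0$.

\medskip
(ii) Assumption \ref{a:re} and \eqref{eq:normal} give $\sqrt{n\gamma}\,\|\Delta\|_2\le\|X\Delta\|_2\le\|\epsilon\|_2$ for every $\epsilon\in\R^n$. So each of the $p$ quantities
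\[
\sqrt\gamma\,\Delta_j\quad(j\in S),\qquad(\Sigma\Delta)_j=X_j^TX\Delta/n\quad(j\notin S)
\]
is a linear form in $\epsilon$ of norm at most $n^{-1/2}$. By \eqref{eq:tail} and a union bound, with the stated probability they are all at most $c\lambda/2$ in absolute value. This implies $\mathcal E$. Indeed, for $j\in S$ we have $\gamma\le\Sigma_{jj}\le1$, and therefore
\[
|\Delta_j|\le\lambda/\gamma\le\eta\zeta/\gamma<\zeta<|\beta_j^*|-\zeta.\qedhere
\]
\end{proof}

\section{Proofs in Section \ref{sec:glm}}

\subsection{Proof of Theorem \ref{thm:glm}}\label{pf:glm}

\begin{proof}
Take $b=\beta^*$, so that $\nu=\hb-\beta^*$ and $u=\nabla L(\hb)-\nabla L(\beta^*)$. By \eqref{eq:stat} and Assumption \ref{a:lip}, $\|u_S\|_\infty\le9\lambda/8$. If $j\notin S$ and $\nu_j=\hb_j\ne0$, then $\rho$ is differentiable at $\hb_j$, and stationarity gives $\nabla_jL(\hb)=h_\lambda'(\hb_j)-\lambda\sign(\hb_j)$. Thus, for all $j\notin S$,
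\[
u_j\nu_j\le\big\{(1-c)\lambda-\lambda+\tfrac12c\lambda\big\}|\nu_j|=-\tfrac12c\lambda|\nu_j|.
\]
Lemma \ref{lem}, with $a=c\lambda/2$ and $Ka=(4+c)\lambda/2$, gives $\gamma\|\nu\|_2\le\|u_S\|_2\le9\lambda\sqrt s/8$.
\end{proof}

\end{document}
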